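# Which Dependent Variables Can Be Discovered? Optimal Power at Vanishing False Discovery Rate for Every Design, under Linear Sparsity and Random Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**—Dependence among predictors limits what a variable selector with false discovery rate (FDR) control can find. We determine this limit for arbitrary designs, including collinear ones and ones with more variables than samples. We assume that each variable is active independently with a fixed probability $\epsilon$. Effects and noise are independent and have smooth, fully supported laws with finite variance.

Two ridge regressions give the answer. The first enlarges the active set by every variable that it explains, which yields its *shadow*. The second keeps the active variables that the rest of the shadow does not explain, which yields its *core*. Every sequence of designs has a subsequence along which the following holds for all but countably many $\epsilon$. As the FDR level tends to zero, the best possible true positive rate tends to the fraction of active variables in the core. The smallest selection that retains almost all active variables has the size of the shadow. Neither limit depends on the laws of the effects and the noise.

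One procedure attains both limits. It searches all subsets and needs a bound on the regularity of these laws. It controls the FDR, averaged over effects and noise, in finite samples for every design and every active set.

**Index Terms**—False discovery rate, dependent variables, high-dimensional variable selection, fundamental limits, ridge regression.

## I. Introduction

In gene expression studies and in finance, many candidate variables are nearly linear functions of other candidates. The analyst nevertheless wants to name the individual variables that affect the response, while keeping the false discovery rate (FDR) [3] low. Finite-sample FDR control is available when there are more samples than variables [4], [5], or when the law of the predictors is known [6].

For strongly dependent variables, Machkour, Muma, and Palomar [1] extended the T-Rex selector [2]. They attach to each variable a group of competitors, read off a dendrogram of pairwise correlations, and penalize variables that do not stand out from their group. They then maximize the number of discoveries subject to an estimated FDR constraint. Later work adapts the dummies to the dependence [7] or reports sets instead of single variables [8].

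The optimality result in [1] compares tuning parameters of one method. It leaves the underlying question open: for a given design, which variables can *any* selector discover at a low FDR, and who are the true competitors of a variable?

Sharp answers are known for special designs. When a fixed fraction $\epsilon$ of the $p$ variables is active, i.i.d. designs with $n$ rows permit recovery of strong effects once $n/p>\epsilon$ [9], [11]. FDR–power tradeoffs for i.i.d. Gaussian designs are studied in [13], [14], and rotationally invariant designs in [12]. The lower bounds in [10] include general matrices, but are not matched design by design. In sparser regimes, [15] assumes a sparse Gram matrix, and [16] treats exact recovery over classes of covariance matrices. To our knowledge, no earlier result identifies the attainable true positive rate (TPR) for an arbitrary design.

We identify it in the limit of vanishing FDR, for a random active set of fixed density $\epsilon$ and for regular random effects and noise (Section II). The contributions are as follows:

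1. We define the shadow and the core of an active set. No selector with a small FDR finds many variables outside the core, and no selector with a TPR near one omits much of the shadow (Theorem 2). The bounds do not depend on the design or its dimensions.
2. We give an exhaustive-search selector that controls the FDR in finite samples for every design and every active set (Theorem 3). For most $\epsilon$, it makes almost as many true discoveries as the core has elements (Theorem 4).
3. These bounds determine both endpoints of the optimal FDR–TPR tradeoff. This holds along a subsequence of any sequence of designs, for all but countably many $\epsilon$ (Theorem 5, the main result).
4. Apart from one critical density, the FDR can tend to zero and the TPR to one exactly when an explicit oracle estimation error vanishes (Corollary 1). For Gaussian effects and noise, the comparison with this oracle is polynomial (Theorem 1).

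Several ingredients have precedents. Our residuals are a form of ridge leverage scores [17]. Adding a few random elements to a set is the sprinkling device of random graph theory; see [18] for random sampling in matroids. The function $h$ below is a noisy analogue of the EXIT function of erasure decoding [19]. The change of summation in the proof of Theorem 2 is a discrete Georgii–Nguyen–Zessin identity [20]. Deriving error bounds from a confidence set of supports follows [21].

Organization: Section II states the model. Section III introduces the shadow and the core and proves the limits that bind every selector. Section IV presents the selector and proves its optimality. Section V evaluates the limits for dependent designs, and Section VI concludes. Technical lemmas are deferred to Appendix A.

## II. The Selection Framework

In this section, the error measures and the assumptions are stated.

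### A. FDR and TPR

Let $X=[x_1\cdots x_p]\in\mathbb R^{n\times p}$ be an arbitrary known matrix, and let
$$y=\sum_{j\in\mathcal A}\beta_jx_j+z,\qquad \mathcal A\subseteq\{1,\dots,p\}.$$
The columns are not standardized: their lengths carry the signal strength. A selector $\widehat{\mathcal A}$ is a possibly randomized function of $(X,y)$. We set
$$\mathrm{FDR}=\mathbb E\,\frac{|\widehat{\mathcal A}\setminus\mathcal A|}{|\widehat{\mathcal A}|\vee1},\qquad \mathrm{TPR}=\frac{\mathbb E|\widehat{\mathcal A}\cap\mathcal A|}{\mathbb E|\mathcal A|}.$$
Under (A2) below, this TPR differs from the expected ratio used in [1] by at most $(\epsilon p)^{-1/2}$.

### B. Random Effects and Random Active Sets

**Definition 1** (Regular law). Let $B\ge1$. A density $f$ on $\mathbb R$ is *$B$-regular* if its second moment is at most $B$ and
$$\mathrm{KL}\big(f\,\|\,f(\cdot-t)\big)\le Bt^2\quad\text{for all }t\in\mathbb R.$$

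Gaussian, Laplace, and logistic laws are regular for some $B$. So are Student-$t$ laws with more than two degrees of freedom, and finite mixtures of all these. Laws with bounded support are not.

We use two assumptions.

- **(A1)** The variables $\beta_1,\dots,\beta_p,z_1,\dots,z_n$ are independent of each other and of $\mathcal A$. They have $B$-regular densities, and $\mathbb Ez_i=0$.
- **(A2)** The set $\mathcal A$ contains each index independently with probability $\epsilon\in(0,1)$.

We write $M+i=M\cup\{i\}$, $M-i=M\setminus\{i\}$, and $\pi(M)=\mathbb P(\mathcal A=M)$. Given $\mathcal A=M$, the response has law $P_M$, density $f_M$, and expectation $\mathbb E_M$.

## III. Methodology and Main Theoretical Results

In this section, selection is first compared with estimation on a known active set. Then the shadow and the core are defined and shown to limit every selector.

### A. Preliminaries

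For an index set $M$, let $X_M$ contain the corresponding columns, and put
$$V_M=I+X_MX_M^\top,\qquad \phi(M)=\log\det V_M,\qquad C^M=(I+X_M^\top X_M)^{-1}.$$
The matrix $C^M$ is indexed by $M$. Let $G_M=\mathcal N(0,V_M)$, with density $g_M$. The *ridge residual* of variable $j$ on $M$ is
$$\tau_j(M)=\min_c\big\{\|x_j-X_{M-j}\,c\|^2+\|c\|^2\big\}=x_j^\top V_{M-j}^{-1}x_j.$$
It is nonincreasing in $M$ and does not depend on whether $j\in M$. Under (A2), define
$$\mathrm{mse}(\epsilon)=\frac1p\sum_{j=1}^p\mathbb E\,\frac1{1+\tau_j(\mathcal A)}.$$
This function is nondecreasing in $\epsilon$. For standard normal effects and noise, it is the minimum mean squared error per active coefficient of an oracle that knows $\mathcal A$.

**Theorem 1** (Selection versus oracle estimation). *Assume (A1) with standard normal effects and noise, and (A2). For every design and every $0<\eta\le1-\epsilon$,*
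$$\min\{\epsilon,1-\epsilon\}\,\mathrm{mse}(\epsilon)\;\le\;\inf_{\widehat{\mathcal A}}\frac{\mathbb E|\widehat{\mathcal A}\,\triangle\,\mathcal A|}{p}\;\le\;4\,\mathrm{mse}(\epsilon+\eta)^{\eta/5}.$$

*Proof.* See Appendix A-B. ∎

### B. Proposed: The Shadow and the Core

Theorem 1 says when almost all variables can be classified correctly. When only some can, the oracle is misleading. Suppose that every column appears twice. The oracle can estimate the effect of an active variable whose duplicate is inactive, but no selector can tell which of the two is active. Inactive competitors must therefore be taken into account.

**Definition 2** (Shadow and core). For $K>0$, let
$$\mathrm{Sh}_K(M)=M\cup\{i:\tau_i(M)\le K\},\qquad \mathrm{Co}_K(M)=\big\{j\in M:\tau_j(\mathrm{Sh}_K(M))>K\big\}.$$
Under (A2), let
$$h_K(\epsilon)=\frac1p\sum_{i=1}^p\mathbb P\big(\tau_i(\mathcal A)\le K\big),\qquad \Gamma_K(\epsilon)=\frac{\mathbb E|\mathrm{Co}_K(\mathcal A)|}{\epsilon p}.$$

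In words, the competitors of an active variable are all other members of the shadow, acting jointly. Like the groups of [1], shadows are nested in their threshold. Unlike those groups, they depend on the active set and involve linear combinations of many variables. Both sets can be computed from $M$ in polynomial time.

Since $\tau_i(\mathcal A)$ is independent of the event $i\in\mathcal A$,
$$\frac1p\,\mathbb E|\mathrm{Sh}_K(\mathcal A)|=\epsilon+(1-\epsilon)h_K(\epsilon).\tag{1}$$
The shadow grows with $M$ and with $K$. Hence $h_K(\epsilon)$ is nondecreasing in both $\epsilon$ and $K$. For the same reason,
$$\Gamma_K(\epsilon)=\frac1p\sum_j\mathbb P\big(\tau_j(\mathrm{Sh}_K(\mathcal A+j))>K\big)$$
is nonincreasing in both, and $\Gamma_K\le1-h_K$.

### C. Limits for Every Selector

The proof below uses Lemmas 1 and 2 of Appendix A.

**Theorem 2** (Converse). *Assume (A1) and (A2), and let $K,v>0$. For every design and every selector, the following hold.*

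*(a) If $\mathrm{FDR}\le\alpha$ with $\alpha\in(0,1)$, then*
$$\frac1p\,\mathbb E\big|(\widehat{\mathcal A}\cap\mathcal A)\setminus\mathrm{Co}_K(\mathcal A)\big|\le\Delta:=(1+K)^3e^v\kappa+\frac{B^2(1+K)^2}{v},$$
*where*
$$\kappa=\frac{\sqrt\alpha}{1-\epsilon}+\frac{2B^2}{\log(1/\alpha)}.$$
*In particular, $\mathrm{TPR}\le\Gamma_K(\epsilon)+\Delta/\epsilon$.*

*(b) If $\mathrm{TPR}\ge1-\delta$, then*
$$\frac1p\,\mathbb E\big|\mathrm{Sh}_K(\mathcal A)\setminus\widehat{\mathcal A}\big|\le e^v\delta+\frac{B^2(1+K)}{v}.$$

*Proof.* Let $w_j=w_j(y)\in[0,1]$ be the probability that $j$ is selected, given $y$. We repeatedly use
$$\pi(M)=\frac{1-\epsilon}{\epsilon}\,\pi(M+i),\qquad i\notin M.\tag{2}$$

*(a), Step 1: selected variables are well estimated on the active set.* Put
$$T=\mathbb E\sum_{j\in\mathcal A}w_jC^{\mathcal A}_{jj}.$$
Since $|\widehat{\mathcal A}|\le p$, the FDR bound gives $\mathbb E|\widehat{\mathcal A}\setminus\mathcal A|\le\alpha p$. By Lemmas 1(i) and 2, for every $u>0$,
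$$T=\sum_j\sum_{M\not\ni j}\pi(M+j)\frac{\mathbb E_{M+j}w_j}{1+\tau_j(M)}\le\sum_j\sum_{M\not\ni j}\pi(M+j)\Big(e^u\,\mathbb E_Mw_j+\frac{B^2}u\Big).$$
By (2), the right side is at most $\frac{\epsilon}{1-\epsilon}e^u\alpha p+\epsilon pB^2/u$. The choice $e^u=\alpha^{-1/2}$ yields
$$T\le\epsilon p\kappa.\tag{3}$$

*Step 2: they remain well estimated on the shadow.* Activating the whole shadow could change the likelihood by a factor exponential in $p$. We avoid this by activating one variable at a time. Let
$$I(M,y)=\{i\notin M:\ \tau_i(M)\le K,\ f_M(y)\le e^vf_{M+i}(y)\},$$
and write $I=I(\mathcal A,y)$. By Lemma 1(iii), for $j\in\mathcal A$,
$$C^{\mathcal A\cup I}_{jj}\le C^{\mathcal A}_{jj}+(1+K)^2\sum_{i\in I}\big(C^{\mathcal A+i}_{ij}\big)^2.\tag{4}$$
Use the definition of $I$, then (2), and substitute $N=M+i$. This gives
$$\begin{aligned}
\mathbb E\sum_{j\in\mathcal A}w_j\sum_{i\in I}\big(C^{\mathcal A+i}_{ij}\big)^2
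&\le e^v\sum_M\pi(M)\sum_{i\notin M}\sum_{j\in M}\big(C^{M+i}_{ij}\big)^2\,\mathbb E_{M+i}w_j\\
&=e^v\,\frac{1-\epsilon}{\epsilon}\sum_N\pi(N)\sum_{j\in N}\mathbb E_Nw_j\sum_{i\in N-j}\big(C^N_{ij}\big)^2\\
&\le e^v\,\frac{1-\epsilon}{\epsilon}\,T.
\end{aligned}$$
The last line holds because $(C^N)^2\preceq C^N$. Together with (3) and (4), we obtain
$$\mathbb E\sum_{j\in\mathcal A}w_jC^{\mathcal A\cup I}_{jj}\le(1+K)^2e^v\,\frac T\epsilon\le(1+K)^2e^vp\kappa.$$

Let $F=\mathrm{Sh}_K(\mathcal A)$. By Lemma 2, the expected size of $F\setminus(\mathcal A\cup I)$ is at most $pB^2(1+K)/v$. Lemma 1(iv) therefore gives
$$\mathbb E\sum_{j\in\mathcal A}w_jC^F_{jj}\le(1+K)^2e^vp\kappa+\frac{pB^2(1+K)}v.$$

*Step 3: conclusion.* Every $j\in\mathcal A\setminus\mathrm{Co}_K(\mathcal A)$ has $C^F_{jj}\ge1/(1+K)$. Multiplying the last display by $1+K$ proves (a).

*(b)* At most $\epsilon p\delta$ active variables are missed on average. For $i\notin M$ with $\tau_i(M)\le K$, Lemma 2 gives
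$$\mathbb E_M(1-w_i)\le e^v\,\mathbb E_{M+i}(1-w_i)+\frac{B^2(1+K)}v.$$
Sum over these pairs $(i,M)$ with weights $\pi(M)$ and use (2). The expected number of missed inactive members of the shadow is then at most $e^v(1-\epsilon)p\delta+pB^2(1+K)/v$. Adding the two counts proves (b). ∎

## IV. An Optimal Dependency-Aware Selector

In this section, we show that the limits of Theorem 2 are attained. The selector uses neither $\epsilon$ nor the laws in (A1), apart from the bound $B$.

**Algorithm 1** (Core and shadow selector).

1. **Input:** $X$, $y$, $\alpha\in(0,1)$, $B$. Set $L=10B/\alpha$.
2. **Compute** $\ell(M)=\frac12\big(\phi(M)+y^\top V_M^{-1}y\big)$ for all $M\subseteq\{1,\dots,p\}$.
3. **Form** the family of candidate sets $\mathcal C=\{M:\ell(M)\le\min_N\ell(N)+Lp\}$.
4. **Select** a largest set $\widehat{\mathcal A}$ with $|\widehat{\mathcal A}\setminus M|\le\frac\alpha2|\widehat{\mathcal A}|$ for all $M\in\mathcal C$.
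5. **Select** a smallest set $\widehat{\mathcal O}$ with $|M\setminus\widehat{\mathcal O}|\le\frac\alpha2p$ for all $M\in\mathcal C$.
6. **Output:** the discoveries $\widehat{\mathcal A}$ and the screening set $\widehat{\mathcal O}$.

For two index sets, put
$$d(S,M)=\big[\phi(S\cup M)-\phi(S)\big]+\big[\phi(S\cup M)-\phi(M)\big].$$
Both brackets are nonnegative. Let $\mathcal E_S$ be the event that $S\in\mathcal C$ and that $d(S,M)\le8Lp$ for all $M\in\mathcal C$.

**Theorem 3** (FDR control). *Assume (A1). For every design and every fixed active set $S$, we have $P_S(\mathcal E_S)\ge1-\alpha/2$. Consequently, Algorithm 1 satisfies*
$$\mathrm{FDR}\le\alpha,\qquad \mathbb E_S|S\setminus\widehat{\mathcal O}|\le\alpha p.$$

*Proof.* Note that $\ell(S)-\ell(M)=\log(g_M/g_S)$. Markov's inequality and a union bound give
$$G_S(S\notin\mathcal C)\le(2e^{-L})^p.$$
If $M\in\mathcal C$, then $\sqrt{g_M/g_S}\ge e^{-Lp/2}$. For a set $M$ with $d(S,M)>8Lp$, Lemma 4 bounds the $G_S$-probability of this by $e^{Lp/2}2^{p/2}e^{-2Lp}$. Summing over $M$ gives at most $(2e^{-L})^{3p/2}$. Hence
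$$G_S(\mathcal E_S^c)\le2(2e^{-L})^p\le e^{-(L-2)p}.$$
The event $\mathcal E_S$ depends on $y$ only through its projection onto the column space of $X$. Lemma 3 therefore gives $P_S(\mathcal E_S^c)\le4B/(L-2)\le\alpha/2$.

On $\mathcal E_S$, Steps 4 and 5 apply with $M=S$. They bound the false discovery proportion by $\alpha/2$ and $|S\setminus\widehat{\mathcal O}|$ by $\alpha p/2$. Outside $\mathcal E_S$, these quantities are at most $1$ and $p$. ∎

**Remark 1.** Theorem 3 needs no sparsity, even if $p>n$. The randomness of the effects takes its place. For standard normal noise, the proof and Markov's inequality also give $\mathrm{FDR}\le\alpha$ for every *fixed* $\beta_S$ outside a set of standard Gaussian measure at most $(2/\alpha)e^{-(L-2)p}$.

**Theorem 4** (Power). *Assume (A1) and (A2). Let $K>0$ and $0<\eta\le1-\epsilon$, and suppose that*
$$\bar\sigma:=\frac1{1+K}+\frac{8L}{\eta\log(1+K)}+h_K(\epsilon+\eta)-h_K(\epsilon)<1.$$
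*Then, for every design, the output of Algorithm 1 satisfies*
$$\mathrm{TPR}\ge(1-\alpha)\Gamma_K(\epsilon)-\frac{2}{\alpha\epsilon}\Big(\sqrt{\bar\sigma}+\frac{16L}{\log(1/\bar\sigma)}\Big),\tag{5}$$
$$\frac{\mathbb E|\widehat{\mathcal O}|}{p}\le\epsilon+(1-\epsilon)h_K(\epsilon)+\frac\alpha2+\frac{2\bar\sigma}{\alpha}.\tag{6}$$

*Proof.* Condition on $\mathcal A=S$, and write $F=\mathrm{Sh}_K(S)$ and $J=\mathrm{Co}_K(S)$. Let $\mathcal D$ be an auxiliary random set that contains each index independently with probability $\eta$. Define
$$\sigma(S)=\frac1{1+K}+\frac{8L}{\eta\log(1+K)}+\frac1p\sum_{i=1}^p\mathbb P_{\mathcal D}\big(\tau_i(S\cup\mathcal D)\le K<\tau_i(S)\big).$$
The set $\mathcal A\cup\mathcal D$ satisfies (A2) with density at most $\epsilon+\eta$. Hence $\mathbb E\sigma(\mathcal A)\le\bar\sigma$.

In Steps 1 and 2, $M$ is any set with $d(S,M)\le8Lp$.

*Step 1: $M$ lies almost inside the shadow.* For $i\in M\setminus F$ we have $i\notin S$ and $\tau_i(S)>K$. Therefore
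$$1\le\frac{\mathbb E_{\mathcal D}\log(1+\tau_i(S\cup\mathcal D))}{\log(1+K)}+\mathbb P_{\mathcal D}\big(\tau_i(S\cup\mathcal D)\le K<\tau_i(S)\big).$$
Summing over these $i$ and applying Lemma 5 gives
$$|M\setminus F|\le p\,\sigma(S)-\frac p{1+K}.\tag{7}$$

*Step 2: $M$ almost contains the core.* For $j\in J\setminus M$, put $c_j=C^{F\cup M}_{jj}$. Since $C^F_{jj}<1/(1+K)$ on $J$, Lemma 1(iv) and (7) give
$$\sum_{j\in J\setminus M}c_j\le\frac p{1+K}+|M\setminus F|\le p\,\sigma(S).$$
On the other hand, Lemma 1(i) and (ii) give
$$\sum_{j\in J\setminus M}\log\frac1{c_j}\le\sum_{j\in S\setminus M}\log\big(1+\tau_j(S\cup M)\big)\le\phi(S\cup M)-\phi(M)\le8Lp.$$
The first bound limits the number of $j$ with $c_j>\sqrt{\bar\sigma}$. The second limits the number of the others. Thus
$$|J\setminus M|\le p\,b(S),\qquad b(S):=\frac{\sigma(S)}{\sqrt{\bar\sigma}}+\frac{16L}{\log(1/\bar\sigma)}.\tag{8}$$

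*Step 3: conclusion.* On $\mathcal E_S$, (7) and (8) hold for all $M\in\mathcal C$. So either $J$ is feasible in Step 4 of the algorithm, or $|J|<2p\,b(S)/\alpha$. In both cases $|\widehat{\mathcal A}|\ge|J|-2p\,b(S)/\alpha$. Since $S\in\mathcal C$ on $\mathcal E_S$,
$$|\widehat{\mathcal A}\cap S|\ge\Big(1-\frac\alpha2\Big)|J|\,\mathbf 1_{\mathcal E_S}-\frac{2p\,b(S)}\alpha.$$
Taking expectations and using Theorem 3 proves (5).

If $\mathcal E_S$ holds and $\sigma(S)\le\alpha/2$, then $F$ is feasible in Step 5 by (7), so $|\widehat{\mathcal O}|\le|F|$. The remaining event has probability at most $\alpha/2+2\bar\sigma/\alpha$. With (1), this proves (6). ∎

**Remark 2.** Since $h_K$ is monotone with values in $[0,1]$, the increment $h_K(\epsilon+\eta)-h_K(\epsilon)$ integrates over $\epsilon$ to at most $\eta$. For every design, it thus exceeds $\sqrt\eta$ only on a set of densities of measure at most $\sqrt\eta$.

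**Remark 3.** Theorems 2–4 also hold for a random design independent of $(\mathcal A,\beta,z)$, with all expectations taken over $X$ as well. The proofs are unchanged. In particular, Theorem 2 applies to methods whose FDR guarantee is an average over the design, such as [6].

Now let $X^{(1)},X^{(2)},\dots$ be any sequence of designs, of any dimensions. By Helly's selection theorem, there is a subsequence along which $h_K(\epsilon)$ and $\Gamma_K(\epsilon)$ converge for all $\epsilon$ and all integers $K\ge1$. Along such a subsequence, indexed by $m$, define
$$h(\epsilon)=\lim_{K\to\infty}\lim_{m\to\infty}h_K(\epsilon),\qquad \Gamma(\epsilon)=\lim_{K\to\infty}\lim_{m\to\infty}\Gamma_K(\epsilon).$$
The function $h$ is monotone, so it has at most countably many jumps. For the $m$th design, let
$$\mathrm{TPR}^*_m(\alpha)=\sup\{\mathrm{TPR}:\mathrm{FDR}\le\alpha\},\qquad \mathrm{Size}^*_m(\delta)=\inf\big\{\mathbb E|\widehat{\mathcal A}|/p:\mathrm{TPR}\ge1-\delta\big\}.$$
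Both extrema run over all selectors, including those that know $\epsilon$ and the laws in (A1).

**Theorem 5** (Optimal selection for every design). *Assume (A1) with a fixed $B$, and (A2) with a fixed $\epsilon$ at which $h$ is right-continuous. Then, along the subsequence,*
$$\boxed{\;\lim_{\alpha\downarrow0}\lim_{m\to\infty}\mathrm{TPR}^*_m(\alpha)=\Gamma(\epsilon),\qquad \lim_{\delta\downarrow0}\lim_{m\to\infty}\mathrm{Size}^*_m(\delta)=\epsilon+(1-\epsilon)h(\epsilon).\;}$$
*The inner limits may be read as $\liminf$ or as $\limsup$. Algorithm 1 attains both values. The inequality "$\le$" in the first formula and "$\ge$" in the second hold at every $\epsilon\in(0,1)$.*

*Proof.* In Theorem 2(a), let $m\to\infty$, $\alpha\downarrow0$, $v\to\infty$, and $K\to\infty$, in this order. This gives "$\le$" in the first formula. Theorem 2(b) and (1) give "$\ge$" in the second in the same way.

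In Theorem 4, fix $\alpha$ and $\eta$, and let $m\to\infty$ and then $K\to\infty$. Then $\bar\sigma$ tends to $h(\epsilon+\eta)-h(\epsilon)$, which vanishes as $\eta\downarrow0$. Hence, for every fixed $\alpha$, Algorithm 1 satisfies
$$\liminf_m\mathrm{TPR}\ge(1-\alpha)\Gamma(\epsilon),\qquad \limsup_m\frac{\mathbb E|\widehat{\mathcal O}|}p\le\epsilon+(1-\epsilon)h(\epsilon)+\frac\alpha2.\tag{9}$$
By Theorem 3, $\widehat{\mathcal A}$ has FDR at most $\alpha$, and $\widehat{\mathcal O}$ has TPR at least $1-\alpha/\epsilon$. Letting $\alpha\downarrow0$ completes the proof. ∎

Since $\tau_j\le\|x_j\|^2$, the value $\Gamma$ can be positive only if column lengths diverge. The theorem imposes no rate of divergence, and different directions of the design may grow at different rates.

**Corollary 1** (Critical density). *Assume (A1) with a fixed $B$, and (A2). For any sequence of designs, let*
$$\epsilon_*=\sup\{\epsilon:\mathrm{mse}(\epsilon)\to0\},\qquad\sup\varnothing=0.$$
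*If $\epsilon<\epsilon_*$, then Algorithm 1 with $\alpha\to0$ slowly enough has $\mathrm{FDR}\to0$ and $\mathrm{TPR}\to1$. If $\epsilon>\epsilon_*$, no sequence of selectors has both properties.*

*Proof.* The definitions give
$$\frac{h_K}{1+K}\le\mathrm{mse}\le h_K+\frac1{1+K}.$$
With $F=\mathrm{Sh}_K(\mathcal A)$, Lemma 1(iv) gives $\sum_{j\in\mathcal A}C^F_{jj}\le\operatorname{tr}C^{\mathcal A}+|F\setminus\mathcal A|$. Hence
$$1-\Gamma_K\le(1+K)\big(\mathrm{mse}+h_K/\epsilon\big).$$

If $\epsilon<\epsilon_*$, then along every convergent subsequence $h$ vanishes near $\epsilon$ and $\Gamma(\epsilon)=1$. By (9), $\liminf\mathrm{TPR}\ge1-\alpha$ for every $\alpha$. A diagonal argument gives the first claim.

If $\epsilon>\epsilon_*$, then $h(\epsilon)>0$ along some convergent subsequence. There, Theorem 5 bounds the TPR at vanishing FDR by $\Gamma(\epsilon)\le1-h(\epsilon)<1$. ∎

## V. Examples

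In this section, the limit $\Gamma$ is evaluated for two families of dependent designs. Assumptions (A1), with a fixed $B$, and (A2) remain in force.

### A. Blocks with Exact Linear Relations

Let $X=\theta\,\mathrm{diag}(Y,\dots,Y)$ for a fixed matrix $Y$, and let $\theta\to\infty$. Then $\tau_j(M)$ stays bounded exactly when $x_j$ lies in the span of $X_{M-j}$. In the limit, the shadow consists of the columns in the span of the active ones. The core consists of the active columns that take part in no linear relation within the shadow. The function $h$ is a polynomial, so Theorem 5 applies at every $\epsilon$.

| Columns of $Y$ | Fraction estimable by the oracle, $1-h$ | Optimal TPR, $\Gamma$ |
|---|---|---|
| Two identical columns | $1-\epsilon$ | $0$ |
| Three, with pairwise correlation $-1/2$ | $1-\epsilon^2$ | $(1-\epsilon)^2$ |
| Three, with pairwise correlation $+1/2$ | $1$ | $1$ |

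The last two designs have the same absolute correlations. They thus have the same dendrogram under each linkage used in [1]. The dendrogram does not determine the attainable power.

### B. Highly Correlated Toeplitz Groups

We now take a design of the type simulated in [1]. Its rows are independent $\mathcal N(0,\theta^2\Sigma/n)$ vectors, where $\Sigma$ is block diagonal. A fraction $\gamma$ of the variables lies in blocks of a fixed size $Q\ge2$ with entries $\rho^{|i-j|}$. The other variables form blocks of size one with unit variance.

Let $p\to\infty$, $n/p\to\nu\in(0,\infty)$, $\theta\to\infty$, and $\rho\uparrow1$. Put
$$\lambda=\theta^2(1-\rho),\qquad r(\epsilon)=(1-\gamma)\epsilon+\frac\gamma Q\big(1-(1-\epsilon)^Q\big).$$
Here $r(\epsilon)p$ is the expected number of blocks that contain an active variable.

**Proposition 1.** *In each of the following cases, $h$ is continuous at $\epsilon$, so that $\Gamma(\epsilon)$ is the optimal TPR at vanishing FDR.*

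1. *If $\lambda\to\infty$ and $\epsilon<\nu$, then $\Gamma(\epsilon)=1$.*
2. *If $r(\epsilon)<\nu$, and either $\lambda$ is bounded or $\epsilon>\nu$, then $\Gamma(\epsilon)=1-\gamma$.*
3. *If $r(\epsilon)>\nu$, then $\Gamma(\epsilon)=0$.*

*Proof.* See Appendix A-C. ∎

In the second case, the grouped variables are lost, but almost all other active variables can be found. This remains true even when there are more active variables than samples.

## VI. Conclusion

For an arbitrary design, the variables that can be discovered at vanishing FDR are those of the core. The variables that cannot be ruled out are those of the shadow. This was proved for regular random effects and noise, and for all but countably many fixed densities of active variables. The competitors of a variable are therefore determined by the span of the active set, and pairwise correlations do not suffice to find them.

The result describes what is statistically possible. Algorithm 1 takes exponential time, and the error terms in Theorems 2 and 4 decay slowly. We have not determined the optimal TPR at a fixed positive FDR level, at the jumps of $h$, or for densities that tend to zero.

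## Appendix A: Proofs and Technical Lemmas

### A. Technical Lemmas

**Lemma 1** (Ridge identities). *Let $M$ and $N$ be disjoint index sets.*

*(i) For every $j$, $\phi(M+j)-\phi(M-j)=\log(1+\tau_j(M))$. For $j\in M$, $C^M_{jj}=1/(1+\tau_j(M))$.*

*(ii) $\phi(M\cup N)-\phi(M)\ge\sum_{i\in N}\log(1+\tau_i(M\cup N))$.*

*(iii) For $j\in M$, $C^{M\cup N}_{jj}-C^M_{jj}\le\sum_{i\in N}(1+\tau_i(M))^2\big(C^{M+i}_{ij}\big)^2$.*

*(iv) The differences $C^{M\cup N}_{jj}-C^M_{jj}$, $j\in M$, are nonnegative and sum to at most $|N|$.*

*Proof.* The first identity in (i) is the matrix determinant lemma. The second follows from it by Cramer's rule, since $\det(I+X_M^\top X_M)=e^{\phi(M)}$. For (ii), add the elements of $N$ one at a time, and use (i) and the monotonicity of $\tau_i$.

Let $Z=C^MX_M^\top X_N$ and $R=I+X_N^\top V_M^{-1}X_N\succeq I$. Block inversion gives
$$(C^{M\cup N})_{MM}=C^M+ZR^{-1}Z^\top,\qquad (C^{M\cup N})_{MN}=-ZR^{-1}.$$
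The difference in (iii) is thus at most $\sum_{i\in N}Z_{ji}^2$. The second formula, applied with $N=\{i\}$, shows that $Z_{ji}=-(1+\tau_i(M))C^{M+i}_{ji}$. This proves (iii).

Finally, $0\preceq ZR^{-1}Z^\top\preceq(C^{M\cup N})_{MM}\preceq I$, and $ZR^{-1}Z^\top$ has rank at most $|N|$. Its trace is therefore at most $|N|$, which proves (iv). ∎

**Lemma 2** (Activating one variable). *Assume (A1), and let $i\notin M$ and $v>0$. Let $(P,P')$ be $(P_M,P_{M+i})$ in either order, with densities $(f,f')$. Then*
$$P(f>e^vf')\le\frac{B^2(1+\tau_i(M))}v.$$
*Hence $\mathbb E_Pw\le e^v\,\mathbb E_{P'}w+B^2(1+\tau_i(M))/v$ for every function $w$ with values in $[0,1]$.*

*Proof.* Write $x_i=X_Mc+e$ with $\|c\|^2+\|e\|^2=\tau_i(M)$. Given $\mathcal A=M+i$ and $\beta_i=t$,
$$y=X_M(\beta_M+tc)+(z+te).$$
By independence and regularity, the laws of $(\beta_M,z)$ and $(\beta_M+tc,z+te)$ have divergence at most $Bt^2\tau_i(M)$ in either order. Data processing and convexity of the divergence give $\mathrm{KL}(P\|P')\le B^2\tau_i(M)$.

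The negative part of $\log(f/f')$ has $P$-expectation at most $\mathbb E_P[f'/f]\le1$. The positive part therefore has expectation at most $B^2\tau_i(M)+1$. Markov's inequality proves the first claim. Splitting according to whether $f>e^vf'$ proves the second. ∎

**Lemma 3** (Transfer from the Gaussian model). *Assume (A1). If an event $\mathcal E$ depends on $y$ only through its projection onto the column space of $X$, then*
$$P_S(\mathcal E)\le\frac{4Bp}{\log(1/G_S(\mathcal E))}.$$

*Proof.* Let the columns of $U$ be an orthonormal basis of that space. Let $\mu$ be the law of $W=(\beta_S,U^\top z)\in\mathbb R^k$, where $k\le2p$. Then $\mathbb E\|W\|^2\le Bk$. By data processing, the divergence of $\mu$ from its shift by $t$ is at most $B\|t\|^2$.

Let $\varphi$ be the standard normal density on $\mathbb R^k$. Averaging over a standard normal shift gives $\mathrm{KL}(\mu\|\mu*\varphi)\le Bk$ by convexity. Since $\mu*\varphi\le(2\pi)^{-k/2}$,
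$$\mathrm{KL}(\mu\|\varphi)\le\mathrm{KL}(\mu\|\mu*\varphi)+\tfrac12\mathbb E\|W\|^2\le3Bp.$$
The vector $U^\top y$ is a function of $W$, and a standard normal $W$ produces its law under $G_S$. Data processing to the indicator of $\mathcal E$ yields
$$P_S(\mathcal E)\log\frac1{G_S(\mathcal E)}\le3Bp+\log2\le4Bp.\qquad∎$$

**Lemma 4** (Affinity of two active sets). *For all $S$ and $M$,*
$$\int\sqrt{g_Sg_M}\le2^{|S\triangle M|/2}\,e^{-d(S,M)/4}.$$

*Proof.* The integral equals $e^{(\phi(S)+\phi(M))/4}(\det\bar V)^{-1/2}$, where $\bar V=(V_S+V_M)/2$. Let $N=S\cup M$. Then $\bar V=I+X_NDX_N^\top$, where $D$ is diagonal with entries $1$ on $S\cap M$ and $1/2$ on $S\triangle M$. Since $D^{-1}\succeq I$,
$$\det\bar V=\det D\cdot\det(D^{-1}+X_N^\top X_N)\ge2^{-|S\triangle M|}e^{\phi(N)}.\qquad∎$$

**Lemma 5** (Sprinkling). *Let $\mathcal D$ contain each index independently with probability $\eta$. For all fixed $S$ and $M$,*
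$$\eta\sum_{i\in M\setminus S}\mathbb E_{\mathcal D}\log\big(1+\tau_i(S\cup\mathcal D)\big)\le\phi(S\cup M)-\phi(S).$$

*Proof.* Let $N=(M\setminus S)\cap\mathcal D$. Monotonicity and Lemma 1(ii) give
$$\phi(S\cup M)-\phi(S)\ge\phi(S\cup N)-\phi(S)\ge\sum_{i\in M\setminus S}\mathbf 1\{i\in\mathcal D\}\log\big(1+\tau_i(S\cup\mathcal D)\big).$$
The two factors in each summand are independent. Take expectations. ∎

### B. Proof of Theorem 1

Here $P_M=G_M$ for all $M$.

*Lower bound.* Condition on $\mathcal A-j=M$. Lemma 1(i) and $V_{M+j}\succeq V_M$ give $g_{M+j}\ge(1+\tau_j(M))^{-1/2}g_M$. The probability of misclassifying $j$ is therefore at least
$$\min\{\epsilon,1-\epsilon\}\int\min\{g_M,g_{M+j}\}\ge\frac{\min\{\epsilon,1-\epsilon\}}{1+\tau_j(M)}.$$
Average over $M$ and $j$.

*Upper bound.* Let the selector draw $\mathcal A'$ from the posterior law of $\mathcal A$ given $y$. The pair $(\mathcal A,\mathcal A')$ is exchangeable. Put $\delta=\mathbb E|\mathcal A\triangle\mathcal A'|/p$, which is positive by the lower bound. We have
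$$\mathbb P(\mathcal A=S,\mathcal A'=M)=\int\frac{\pi(S)g_S\,\pi(M)g_M}{\sum_N\pi(N)g_N}\le\sqrt{\pi(S)\pi(M)}\int\sqrt{g_Sg_M},$$
because the denominator is at least the geometric mean of any two of its terms.

Take logarithms, average over $(\mathcal A,\mathcal A')$, and apply Lemma 4. With $H$ denoting entropy, this gives
$$\frac14\,\mathbb E\,d(\mathcal A,\mathcal A')-\frac{\log2}2\,p\delta\le H(\mathcal A'\mid\mathcal A)\le H(\mathcal A\triangle\mathcal A')\le p\delta\log\frac e\delta.$$
By exchangeability, it follows that
$$\mathbb E\big[\phi(\mathcal A\cup\mathcal A')-\phi(\mathcal A)\big]\le p\delta\log\frac{2e^2}{\delta^2}.$$

Let $\mathcal D$ be as in Lemma 5 and independent of $(\mathcal A,\mathcal A')$. Write $s=\mathrm{mse}(\epsilon+\eta)$. Then
$$\mathbb E|\mathcal A'\setminus\mathcal A|=\frac{p\delta}2,\qquad \mathbb E\sum_{i\in\mathcal A'\setminus\mathcal A}\frac1{1+\tau_i(\mathcal A\cup\mathcal D)}\le ps.$$
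Lemma 5 and Jensen's inequality give
$$\mathbb E\big[\phi(\mathcal A\cup\mathcal A')-\phi(\mathcal A)\big]\ge\eta\,\frac{p\delta}2\log\frac{\delta}{2s}.$$
Comparing the two bounds yields $\delta^{4+\eta}\le4e^4(2s)^\eta\le4^{4+\eta}s^\eta$. Since $s\le1$ and $\eta\le1$, we conclude that $\delta\le4s^{\eta/5}$. ∎

### C. Proof of Proposition 1

We use the following bound [22, Thm. II.13]. For $k\le N$, all singular values of an $N\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt N$, with probability at least $1-2e^{-t^2/2}$.

Below, $c$ and $C$ denote positive constants that do not depend on $p$. Each estimate fails with exponentially small probability, so it holds for all indices simultaneously with probability tending to one. We have $\Sigma\succeq\frac{1-\rho}2I$ and $\|x_i\|^2\le2\theta^2$. Call a block *hit* if it meets $\mathcal A$.

*Case 1.* The residual $\tau_i(\mathcal A)$ is at least the squared distance from $x_i$ to the span of $X_{\mathcal A-i}$. This span has codimension at least $cn$. Given $X_{\mathcal A-i}$, the entries of $x_i$ are independent Gaussians with a common variance of at least $\lambda/(2n)$. Thus $\tau_i(\mathcal A)\ge c\lambda\to\infty$. Hence $h=0$, and $\Gamma=1$ as in the proof of Corollary 1.

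*Case 2.* Let $\bar{\mathcal A}$ be the union of the hit blocks. Write $X=U+W$, where $U$ replaces each column by the first column of its block. The rows of $W$ have covariance at most $(C\lambda/n)I$, so $\|W\|^2\le C\lambda$.

Suppose that $i$ forms a block of size one, or lies in a block that is not hit. Then
$$V_{\bar{\mathcal A}-i}\preceq(1+2C\lambda)I+2\,U_{\bar{\mathcal A}-i}U_{\bar{\mathcal A}-i}^\top.$$
The span of $U_{\bar{\mathcal A}-i}$ is independent of $x_i$. It has codimension at least $cn$, because $r(\epsilon)<\nu$. Therefore
$$\tau_i(\bar{\mathcal A})\ge\frac{c\,\theta^2}{1+\lambda}\to\infty.$$
So the shadow is contained in $\bar{\mathcal A}$, and the core contains all active variables from blocks of size one.

Next, let $i\ne j$ share a block, and let $M\supseteq\mathcal A+j$. We have $\|x_i-x_j\|^2\le C\lambda$ and $x_j^\top V_{M-i}^{-1}x_j\le1$. If $\epsilon>\nu$, the singular value bound gives $V_{M-i}\succeq V_{\mathcal A-i}\succeq c\lambda I$. If $\lambda$ is bounded, $V_{M-i}\succeq c\lambda I$ holds trivially. The triangle inequality now yields $\tau_i(M)\le C$.

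Let $K\ge C$. Taking $M=\mathcal A$ shows that the shadow equals $\bar{\mathcal A}$. Taking $M=\bar{\mathcal A}$ shows that no grouped variable lies in the core. Hence $\Gamma=1-\gamma$ and $h=\gamma\big(1-(1-\epsilon)^{Q-1}\big)$.

*Case 3.* Choose one active column from every hit block other than that of $i$. These columns are independent, and there are at least $(1+c)n$ of them. Thus $V_{\mathcal A-i}\succeq c\theta^2I$ and $\tau_i(\mathcal A)\le C$. Hence $h=1$ and $\Gamma=0$.

Each case describes an open set of densities, on which the formula for $h$ is continuous. ∎
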